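# The Cost of Mislearning from Censored Data: Sharp Limits for the Gambler's Fallacy in Two-Period Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-period stopping problem of He (2022), agents who expect independent draws to reverse become pessimistic and stop too early. I ask how much this costs and how far the conclusion extends. With Gaussian draws and known variances, a society with reversal bias $\gamma>0$ keeps more than the share $(1+\gamma)e^{-\gamma}$ of the gains from search in its steady state, and no larger share can be guaranteed. If agents also learn the variances, then this guarantee, early stopping, and uniqueness of the steady state each hold for all values of the other parameters if and only if the probability of recalling a rejected draw is at most $1/(\Phi(1)+\phi(1))\approx0.923$. For symmetric log-concave draws there is no positive guarantee at any $\gamma>0$, even arbitrarily close to the Gaussian. In the Gaussian models, Bayesian learning from a regular, compactly supported prior converges almost surely without a contraction condition, and it selects each stable steady state with positive probability.

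## 1 Introduction

A worker who turns down a poor job offer may feel that a good one is now due. If offers are independent, she will usually be disappointed, and she may blame the labor market. Workers with good first offers would make the opposite mistake, but they accept and never see a second offer. He (2022) shows that this combination of the gambler's fallacy and censored experience leads a society to a unique steady state, where agents are too pessimistic and stop too early. He also shows that uncertainty about the variance of offers softens the pessimism. An earlier version of his paper extends the main conclusions from Gaussian to symmetric log-concave distributions.

These results give the direction of the mistake. They leave open how costly it can be. Pessimism shortens search, and shorter search deepens pessimism, so one might fear that a mild bias can eliminate the value of searching. This paper finds the exact worst case in He's baseline model and determines whether it survives in the two extensions.

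Suppose agents expect the second draw to fall by $\gamma>0$ for each unit by which the first exceeds its mean. With Gaussian draws and known variances, society keeps more than the share

$$(1+\gamma)e^{-\gamma}$$

of the gains from optimal search. This holds for all means, search costs and recall probabilities, and the bound cannot be raised. It is about 91% when agents expect half of their luck to reverse, and about 74% when they expect all of it to reverse.

Now let agents learn the variances too. They attribute their forecast errors to dispersion in offers, and dispersion is attractive to a worker who may be able to return to her first offer. The same errors thus produce two beliefs that push behavior in opposite directions. Pessimism depends on the average distance of rejected offers from the acceptance threshold, while exaggerated dispersion depends on their standard deviation. The first quantity always exceeds the second, but their ratio approaches one when search is rare. So the outcome turns on whether an agent could value a unit of standard deviation more than a unit of mean. She could do so exactly when the recall probability exceeds

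$$q^*=\frac{1}{\Phi(1)+\phi(1)}\approx0.923,$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density.

For positive recall probabilities up to $q^*$, the steady state is unique, agents stop too early, and learning the variance strictly raises welfare. For every recall probability above $q^*$, each of these conclusions fails for suitable means and a strong enough bias. Society can have several steady states, and it can search so much that it would be better off never searching. As the bias grows, the fraction of agents who search tends to a limit that depends only on the recall probability. This limit is zero up to $q^*$ and positive beyond it, however poor the true prospects are.

The log-concave extension admits no welfare guarantee. I construct symmetric, strictly log-concave densities that converge to the Gaussian and along which, for any fixed $\gamma>0$, the steady state loses all the gains from search in the limit.

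Finally, I show that the Gaussian steady states describe long-run Bayesian learning. He's convergence theorem assumes known variances and iterates a contraction, which cannot work when there are several steady states. I prove almost-sure convergence with known or unknown variances, for priors with a density bounded above and away from zero on a large enough compact support. When several steady states are stable, chance decides which one a society reaches.

Section 2 sets out the model. Section 3 contains the steady-state results, and Section 4 treats convergence. Section 5 discusses related work and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Stage Game

An agent sees a draw $x_1$ and either stops and receives $x_1$, or pays $\kappa\in\mathbb R$ for a second draw $x_2$. If she continues, the first draw remains available with probability $q\in[0,1)$. Her gain from continuing is therefore $g(x_2-x_1)$, where

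$$g(y)=q\max(y,0)+(1-q)y-\kappa .$$

The draws are independent and Gaussian. After a choice of origin and units, $X_1\sim\mathcal N(0,1)$ and $X_2\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$. He (2022) takes $\sigma=1$.

Let $Z$ be standard normal. For $s>0$, define the *option premium* $h(s)$ by

$$\mathbb E\,g(sZ-h(s))=0 .$$

An agent who forecasts $X_2\sim\mathcal N(\bar x,s^2)$ strictly prefers to continue exactly when $x_1<\bar x+h(s)$. In particular, the objectively optimal cutoff is $c^\bullet=\mu+h(\sigma)$.

Let $z=z(q)$ solve $q\,\mathbb E(Z-z)^+=(1-q)z$. This number is the most that an agent would give up in mean for an extra unit of standard deviation.

**Lemma 1.** *The function $h$ is well defined and real analytic, with*

$$0\le h'(s)\le z,\qquad |h(s)-zs|\le\frac{|\kappa|}{1-q}.$$

*If $q>0$, then $h'>0$. Moreover, $z\le1$ if and only if $q\le q^*$.*

### 2.2 The Bias

Agents believe that $X_1\sim\mathcal N(\mu_1,\sigma_1^2)$ and

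$$X_2\mid X_1=x_1\ \sim\ \mathcal N\big(\mu_2-\gamma(x_1-\mu_1),\,s^2\big).$$

They are certain of $\gamma$. I assume $\gamma>-1$ and $\gamma\ne0$. The gambler's fallacy is the case $\gamma>0$, while $\gamma<0$ is a false belief in streaks.

It is convenient to replace $\mu_2$ by $\alpha=\mu_2+\gamma\mu_1$. Agents then believe that

$$W=X_2+\gamma X_1$$

is $\mathcal N(\alpha,s^2)$ and independent of $X_1$. An agent who is sure of $(\alpha,s)$ continues below the cutoff

$$C(\alpha,s)=\frac{\alpha+h(s)}{1+\gamma}.\tag{1}$$

Following He, I compare two societies. *Society A* knows that $\sigma_1=1$ and $s=\sigma$, and it learns the means. *Society B* learns all four parameters.

### 2.3 Steady States and Efficiency

Under a cutoff $c$, the second draw is observed only when $X_1\le c$. Define

$$m(c)=\mathbb E[X_1\mid X_1\le c],\qquad \Delta(c)=c-m(c),\qquad \tau(c)^2=\operatorname{Var}[X_1\mid X_1\le c].$$

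Thus $\Delta$ is the average shortfall of a rejected draw, and $\tau$ is the standard deviation of that shortfall.

The expected log-likelihood of a history is a term in $(\mu_1,\sigma_1)$ plus a term in $(\alpha,s)$. The first is maximized at the true values $(0,1)$. The second is maximized by matching the mean and, in Society B, the variance of $W$ among agents who continue:

$$\alpha^*(c)=\mu+\gamma m(c),\qquad s^*(c)^2=\sigma^2+\gamma^2\tau(c)^2.\tag{2}$$

These are the formulas in He's Propositions 1 and 5. Since $m(c)<0$, the gambler's fallacy always produces pessimism about the second mean.

**Definition 1.** A *steady state* is a cutoff $c\in\mathbb R$ that is optimal under the beliefs that best fit its own data. That is, $c=C(\alpha^*(c),\sigma)$ in Society A and $c=C(\alpha^*(c),s^*(c))$ in Society B.

By (1) and (2), the steady states of the two societies solve, respectively,

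$$c+\gamma\Delta(c)=c^\bullet,\tag{3}$$

$$F(c):=c+\gamma\Delta(c)-\big[h(s^*(c))-h(\sigma)\big]=c^\bullet.\tag{4}$$

I write $c^A$ and $c^B$ for solutions. The function $F$ does not depend on $\mu$. A steady state of Society B is *stable* if $F'(c^B)>0$.

The *gain from search* under cutoff $c$, relative to always stopping, and the *efficiency* of that cutoff are

$$S(c)=\mathbb E\big[g(X_2-X_1)\mathbf 1\{X_1\le c\}\big],\qquad \mathcal E(c)=\frac{S(c)}{S(c^\bullet)}.$$

Both are computed under the true distribution. Efficiency is unaffected by the choice of origin and units.

### 2.4 Discussion of Correlated Draws

He also allows a true reversal parameter $r\neq-1$, so that $\mathbb E[X_2\mid X_1]=\mu-rX_1$. This case reduces to the present one. The variables $(1+r)X_1$ and $X_2+rX_1$ are independent, and their difference is still $X_2-X_1$. In these variables the perceived reversal parameter is

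$$\tilde\gamma=\frac{\gamma-r}{1+r}.$$

He's contraction condition $|r-\gamma|<|1+\gamma|$ becomes $\tilde\gamma>-1/2$. My assumption becomes $\tilde\gamma>-1$, which says that $r$ and $\gamma$ lie on the same side of $-1$.

This range cannot be widened. Return to independent draws and suppose $\gamma<-1$. Agents then continue above a cutoff, and a steady state of Society A must satisfy

$$c+|\gamma|\,\mathbb E[X_1-c\mid X_1\ge c]=c^\bullet .$$

The left side exceeds $\mathbb E[X_1\mid X_1\ge c]>0$. So there is no steady state when $c^\bullet\le0$, as in He's Example 1.

## 3 Steady-State Results

The Gaussian results rest on the following properties of the truncated normal distribution. They are classical, and the Appendix gives a short proof.

**Lemma 2.** *We have $\Delta'=\tau^2\in(0,1)$, and $|c|\Delta(c)\to1$ as $c\to-\infty$. The ratio $R=\Delta/\tau$ is strictly increasing, with limits $1$ at $-\infty$ and $\infty$ at $+\infty$.*

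### 3.1 The Exact Cost with Known Variances

**Proposition 1.** *For every $\gamma>-1$ with $\gamma\neq0$, and all $q,\kappa,\mu,\sigma$, Society A has a unique steady state, and*

$$\mathcal E(c^A)>(1+\gamma)e^{-\gamma}.$$

*With the other parameters fixed, $\mathcal E(c^A)\to(1+\gamma)e^{-\gamma}$ as $\mu\to-\infty$.*

The feedback between beliefs and behavior is limited because forecasts are right on average over the searches that take place. By (3), the error in the cutoff is $\gamma$ times the average shortfall of a rejected draw. When search becomes rare, rejected draws bunch just below the cutoff, and the error shrinks along with the gain from a typical search. The worst case is approached in this limit, where the shortfall is nearly exponential.

### 3.2 Unknown Variances and the Recall Threshold

In this subsection agents have the gambler's fallacy, so $\gamma>0$. The two societies use the same cutoff when $q=0$. For $q>0$, He's Proposition 6 shows that $c^B>c^A$. It does not establish that $c^B$ is unique, nor compare it with $c^\bullet$.

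**Proposition 2.** *Suppose $0<q\le q^*$. For every $\gamma>0$ and all $\kappa,\mu,\sigma$, Society B has a unique steady state. It satisfies*

$$c^A<c^B<c^\bullet,\qquad \mathcal E(c^B)>\mathcal E(c^A)>(1+\gamma)e^{-\gamma}.$$

*With the other parameters fixed, $\mathcal E(c^B)\to(1+\gamma)e^{-\gamma}$ as $\mu\to-\infty$.*

So learning the variance helps in every such environment, although it leaves the worst case unchanged. In (4), pessimism lowers the cutoff by $\gamma\Delta$. Exaggerated variance raises it by less than $z\gamma\tau$. Since $\Delta>\tau$, pessimism wins whenever $z\le1$.

If $q>q^*$, Lemmas 1 and 2 give a unique $\hat c(q)$ with $R(\hat c(q))=z(q)$. Define

$$p(q)=\begin{cases}0&\text{if }q\le q^*,\\ \Phi(\hat c(q))&\text{if }q>q^*.\end{cases}$$

The next result describes the *search rate* $\Phi(c)$ of a strongly biased society.

**Proposition 3.** *Fix $q,\kappa,\mu,\sigma$. As $\gamma\to\infty$, we have $\Phi(c^A)\to0$, while $\Phi(c^B)\to p(q)$ uniformly over the steady states of Society B. For every $\gamma>0$, any steady state with $c^B\ge c^\bullet$ has $\Phi(c^B)<p(q)$.*

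Under a strong bias, the forecast errors created by the bias swamp the information in the second draws. Society then settles where its two false beliefs offset each other, and neither the true mean nor the search cost affects the limit. The function $p$ rises quickly. It equals $1/2$ at $q\approx0.968$ and $\Phi(1)\approx0.84$ at $q\approx0.987$.

The threshold in Proposition 2 is therefore exact.

**Proposition 4.** *Suppose $q>q^*$.*

1. *Fix $\kappa$ and $\sigma$. For every sufficiently large $\gamma$, there is a nonempty open set of $\mu$ for which Society B has at least three steady states, at least two of them stable.*
2. *Fix $\kappa$, $\sigma$ and $M>0$. There is a $\mu$ such that, for every sufficiently large $\gamma$, all steady states of Society B satisfy $c^B>c^\bullet$ and $S(c^B)<-M$.*
3. *Fix any $\gamma>0$ and let $\kappa=0$. There are $\sigma$ and $\mu$ for which Society B has a steady state with $c^B>c^\bullet$.*

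Parts 1 and 2 apply to He's equal-variance model, $\sigma=1$. In part 2, Society A still earns a positive gain from search by Proposition 1, while Society B loses an arbitrarily large amount. Its members underestimate the second mean and nevertheless search too much. Part 3 shows that, once the true variances may differ, $q^*$ is the threshold for early stopping at every strength of the bias.

**Example 1.** Let $\sigma=1$, $\kappa=0$, $\gamma=10$ and $z=2$, which corresponds to $q\approx0.996$. Since $\Delta(0)=\sqrt{2/\pi}$ and $\tau(0)^2=1-2/\pi$,

$$F(0)=10\sqrt{2/\pi}-2\Big(\sqrt{1+100(1-2/\pi)}-1\Big)\approx-2.24 .$$

Choose $\mu$ so that $c^\bullet=F(0)$. About 1.2% of agents should search, but there is a steady state in which half of them do.

### 3.3 Log-Concave Draws

He (2019) replaces the Gaussian by a known symmetric, strictly log-concave density $f$. Agents believe that $X_1-\mu_1$ and $W-\alpha$ are independent with density $f$, and they learn the two locations. The steady state is again unique and involves early stopping. I show that its cost cannot be bounded away from the whole gain from search.

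Let $q=\kappa=0$, and let the true draws be independent with density $f$, so that $c^\bullet=0$. A steady state is a cutoff $c=\alpha/(1+\gamma)$ such that $\alpha$ maximizes $\mathbb E[\ln f(W-\alpha)\mid X_1\le c]$. For $n\geq1$, consider

$$f_n(x)\ \propto\ \exp\Big(-\tfrac12x^2-e^{n^3(x-n)}-e^{-n^3(x+n)}\Big).$$

**Proposition 5.** *The densities $f_n$ are smooth, positive, symmetric and strictly log-concave, and they converge to $\phi$ in total variation. For every fixed $\gamma>0$, the model with density $f_n$ has a unique steady state $c_n$. As $n\to\infty$, we have $c_n\to-\infty$, and the efficiency of $c_n$ tends to zero.*

These densities fall very steeply beyond $\pm n$. An agent with the gambler's fallacy therefore regards a poor draw followed by an extremely poor one as nearly impossible. Such rare histories dominate the likelihood and pull the estimated mean down.

The failure comes from how the likelihood weights these histories. If agents instead set $\alpha$ equal to the observed mean of $W$, equation (3) would still hold. The inequality in Proposition 1 would then hold weakly for every log-concave density, since its proof needs only that $\Delta$ is nondecreasing (see Bagnoli and Bergstrom, 2005, for this property).

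## 4 Convergence to a Steady State

Return to Gaussian draws. Agents play one at a time, and the draws are independent across rounds. Agent $t$ inherits the belief $M_{t-1}$, plays, and passes on her Bayesian posterior $M_t$. As in He (2022), she does not revise her belief about the parameters during her own game. Her cutoff $C_t$ is thus the unique zero of

$$x\mapsto\int\mathbb E\,g\big(\alpha+sZ-(1+\gamma)x\big)\,dM_{t-1}.\tag{5}$$

Call the prior of Society B *regular* if it has a density in $(\mu_1,\sigma_1,\alpha,s)$ with the following properties:

- Its support is a product of compact intervals on which both standard deviations are positive.
- It is bounded above and away from zero on this support.
- The interior of the support contains the true values $(0,1,\mu,\sigma)$ and the point $\big(0,1,\alpha^*(c^A),\sqrt{\sigma^2+\gamma^2}\big)$.

For Society A, omit the two standard deviations. In the coordinates $(\mu_1,\mu_2)$ the support is a parallelogram, as in He (2019), whereas He (2022) uses a rectangle.

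**Proposition 6.** *Let $\gamma>-1$ with $\gamma\ne0$, and let the prior be regular. In either society, almost surely $C_t$ converges to a steady state and $M_t$ converges weakly to the point mass at the corresponding best-fitting parameters. In Society B, each stable steady state is the limit with positive probability.*

Under a regular prior, the guarantees in Propositions 1 and 2 therefore hold in the long run on almost every path. In the environments of Proposition 4(1), two societies with the same prior, bias and fundamentals can end up with permanently different beliefs and search rates.

### 4.1 Proof Outline for Proposition 6

After many searches, the cutoff is nearly a function of the first two sample moments of $W$. These moments track a differential equation in the plane. The difficulty is to rule out cycles, since the system need not be a contraction.

I describe the state by two numbers. The first, $u$, is the average rejected draw implied by the data. The second, $D$, is the variance of rejected draws in excess of what a single cutoff with the same average would produce. Pooling data from different cutoffs can only add variance, so $D\ge0$ in the long run. A higher $D$ weakly raises the cutoff.

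New excess variance is created only while $u$ is moving. At a moment when $u$ is stationary, $D$ is weakly falling, so the cutoff cannot be rising. Hence $u$ can turn from rising to falling, but never from falling to rising. Together with a local argument near each steady state, this forces the limit set of the learning process to be a single point.

## 5 Related Theoretical Literature

The model, the best-fit formulas (2), and the comparison $c^B>c^A$ are due to He (2022). So are uniqueness, the direction of the stopping error, and convergence with known variances under his contraction condition. The log-concave model is from He (2019). The welfare bound, the threshold $q^*$, the counterexamples, and convergence with unknown variances are the contributions of this paper. Rabin (2002) and Rabin and Vayanos (2010) showed that the gambler's fallacy leads observers of exogenous data to infer variation that is not there. The steady state is a Berk–Nash equilibrium in the sense of Esponda and Pouzo (2016).

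Several papers measure the cost of misspecified learning in other settings. Frick, Iijima and Ishii (2024) rank biases by their welfare consequences in large samples. Li and Liu (2026) do so when the agent chooses when to stop sampling and the sampling cost vanishes. In those rankings the loss typically disappears as information becomes plentiful, whereas here it persists with unlimited data. Ghosh (2024) gives an upper bound on the cost of misspecification in Markov decision problems. Large effects of small misspecifications appear in Frick, Iijima and Ishii (2020) for social learning, and in Li and Oikonomou (2024) for contracting. Proposition 5 shares with the latter the idea that extreme likelihood ratios can govern the best fit. The use of log-concavity in Proposition 1 is similar in spirit to the surplus bounds of Anderson and Renault (2003) for Cournot markets.

Stochastic approximation has been applied to misspecified learning by Heidhues, Kőszegi and Strack (2021), who have a one-dimensional fundamental, and by Esponda, Pouzo and Yamamoto (2021), who have finitely many actions. I use the limit-set theorem in Benaïm (1999), and the positive-probability part of Proposition 6 follows a standard argument from that literature. The step specific to this problem is the use of excess variance to exclude cycles.

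## 6 Concluding Remarks

With Gaussian draws and known variances, the gambler's fallacy costs less than the share $1-(1+\gamma)e^{-\gamma}$ of the gains from search, and this bound is exact. Letting agents learn the variance preserves the bound for all parameters precisely when recall is no more likely than $q^*$. Log-concavity preserves the direction of the mistake but gives no positive guarantee.

These are worst-case statements. The bound is approached in markets where search is rare. The equal-variance counterexamples use a strong bias, and the log-concave example concerns steady states and relies on very rare histories. I have not determined the smallest bias at which Society B's conclusions fail for a given $q>q^*$, nor how quickly learning converges. All results concern two-period problems.

# Appendix

## A1 Proofs

### A1.1 Proof of Lemma 1

Let $\omega(w)=q\,\mathbb E(Z-w)^+-(1-q)w$. This function is analytic, with $\omega'(w)=-(1-q\Phi(w))\le-(1-q)$. It is therefore a decreasing bijection of $\mathbb R$, and $z$ is its zero.

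The equation defining $h$ is $\omega(h/s)=\kappa/s$. So $h$ is well defined and analytic, and $|h/s-z|\le|\kappa|/(s(1-q))$.

Put $\chi=1-q+q\mathbf 1\{Z>h/s\}$. Implicit differentiation gives $h'=\mathbb E[\chi Z]/\mathbb E[\chi]$. The numerator is $q\phi(h/s)$, which is nonnegative, and positive if $q>0$. Also,

$$\mathbb E[\chi(Z-z)]\le-(1-q)z+q\,\mathbb E(Z-z)^+=0,$$

so $h'\le z$.

Finally, $z\le1$ if and only if $\omega(1)\le0$. Since $\mathbb E(Z-1)^+=\phi(1)-1+\Phi(1)$, we have $\omega(1)=q(\phi(1)+\Phi(1))-1$. ∎

### A1.2 Proof of Lemma 2

Let $Y_c$ have the law of $c-X_1$ given $X_1\le c$. Its density on $(0,\infty)$ is proportional to $e^{cy-y^2/2}$, its mean is $\Delta(c)$, and its variance is $\tau(c)^2$. Differentiating the mean gives $\Delta'=\tau^2>0$. From $m=-\phi/\Phi$ we get

$$1-\tau^2=m'=-m\Delta>0.\tag{6}$$

For $c<0$, the density of $|c|Y_c$ is proportional to $e^{-y-y^2/(2c^2)}$. By dominated convergence, its moments tend to those of a unit exponential as $c\to-\infty$. Hence $|c|\Delta\to1$ and $R\to1$. As $c\to\infty$, the inequalities $\Delta>c$ and $\tau<1$ give $R\to\infty$.

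For monotonicity, note that $Y_c/\Delta(c)$ has mean one, variance $R(c)^{-2}$, and a density

$$\pi_c(y)\propto\exp\big(c\Delta(c)y-\Delta(c)^2y^2/2\big).$$

Take $c'>c$. Since $\Delta(c')>\Delta(c)$, the difference $\pi_{c'}-\pi_c$ has the sign of a strictly concave quadratic. It integrates to zero against both $1$ and $y$, so it changes sign at least twice on $(0,\infty)$. It is therefore positive on an interval $(y_1,y_2)$ and negative outside $[y_1,y_2]$. Thus

$$\int y^2(\pi_{c'}-\pi_c)\,dy=\int(y-y_1)(y-y_2)(\pi_{c'}-\pi_c)\,dy<0,$$

which gives $R(c')>R(c)$. ∎

### A1.3 Proof of Proposition 1

The left side of (3) has derivative $1+\gamma\tau^2\ge\min(1,1+\gamma)>0$. So (3) has a unique solution $c=c^A$, and $c\ne c^\bullet$.

*Linear gains.* Define

$$H(x)=\mathbb E(x-X_1)^+=\Phi(x)\Delta(x),\qquad S_0(x)=\mathbb E[(c^\bullet-X_1)\mathbf 1\{X_1\le x\}].$$

Then $S_0(c^\bullet)=H(c^\bullet)$, and (3) gives

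$$S_0(c)=\Phi(c)\big(c^\bullet-c+\Delta(c)\big)=(1+\gamma)H(c).$$

Since $(\ln H)'=1/\Delta$ is strictly decreasing,

$$\ln H(c^\bullet)<\ln H(c)+\frac{c^\bullet-c}{\Delta(c)}=\ln H(c)+\gamma .$$

Therefore $S_0(c)/S_0(c^\bullet)>(1+\gamma)e^{-\gamma}$.

*Recall.* The expected gain from continuing after $x$ is $G(c^\bullet-x)$, where $G(t)=\mathbb E\,g(\sigma Z-h(\sigma)+t)$. The function $G$ is smooth and convex, vanishes at zero, and does not depend on $\mu$. Hence $G(t)=t\,w(t)$ for a continuous nondecreasing function $w$ with values in $[1-q,1]$.

If $c<c^\bullet$, put $\bar w=w(c^\bullet-c)$. Then

$$S(c)\ge\bar wS_0(c),\qquad S(c^\bullet)-S(c)\le\bar w\big(S_0(c^\bullet)-S_0(c)\big).$$

If $c>c^\bullet$, put $\bar w=w(0)$. Then

$$S(c^\bullet)\ge\bar wS_0(c^\bullet),\qquad S(c^\bullet)-S(c)\le\bar w\big(S_0(c^\bullet)-S_0(c)\big).$$

In both cases $\mathcal E(c)\ge S_0(c)/S_0(c^\bullet)$, which proves the bound.

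*Tightness.* Let $\mu\to-\infty$ and put $n=-c^\bullet\to\infty$. By (3), $c\to-\infty$. Lemma 2 then gives $c^\bullet-c\to0$ and

$$n(c^\bullet-c)=\gamma n\Delta(c)\to\gamma.$$

Substituting $x=c^\bullet-y/n$ in the definition of $S$,

$$\mathcal E(c)=\frac{\int_{n(c^\bullet-c)}^\infty w(y/n)\,y\,e^{-y-y^2/(2n^2)}\,dy}{\int_0^\infty w(y/n)\,y\,e^{-y-y^2/(2n^2)}\,dy}.\tag{7}$$

By dominated convergence, this tends to $\int_\gamma^\infty ye^{-y}dy=(1+\gamma)e^{-\gamma}$. ∎

### A1.4 Proof of Proposition 2

I first record properties of $F$ that are also used later.

**Lemma A.1.** *For $\gamma>-1$ with $\gamma\ne0$, the function $F$ is analytic and tends to $\pm\infty$ as $c\to\pm\infty$. Society B has a finite, nonempty set of steady states. Each satisfies $c^B\ge c^A$, strictly if $q>0$. If $\gamma>0$ and $R(c)\ge z$, then $F(c)>c$ and $F'(c)\ge1$.*

*Proof.* Analyticity follows from Lemma 1. Since $\sigma<s^*<\sqrt{\sigma^2+\gamma^2}$, the bracket in (4) is bounded and nonnegative, and it is positive if $q>0$. Comparison with (3) gives the limits of $F$, existence, and the ranking of $c^B$ and $c^A$. The solutions of (4) are bounded and isolated, so they are finite in number.

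Now let $\gamma>0$ and $R(c)\ge z$. We have $s^*-\sigma<\gamma\tau$, so

$$h(s^*)-h(\sigma)\le R\,(s^*-\sigma)<\gamma\Delta .$$

Thus $F(c)>c$. Next, $R'\ge0$ implies $\tau'\le\Delta'/R$. Using $\gamma\tau\le s^*$,

$$\frac{d}{dc}h(s^*)=h'(s^*)\,\frac{\gamma\tau}{s^*}\,\gamma\tau'\le\frac{z\gamma\Delta'}{R}\le\gamma\Delta'.$$

Thus $F'(c)\ge1$. ∎

If $0<q\le q^*$, then $z\le1<R$ everywhere. Lemma A.1 gives uniqueness and $c^A<c^B<F(c^B)=c^\bullet$. The function $S$ is strictly increasing below $c^\bullet$, which gives the efficiency ranking.

Let $n=-c^\bullet\to\infty$. Since $c^B$ lies between $c^A$ and $c^\bullet$, we have $c^B-c^\bullet\to0$. At $c^B$, the bracket in (4) is at most $z\gamma^2\tau^2/(2\sigma)=O(n^{-2})$. Hence $n(c^\bullet-c^B)\to\gamma$, and (7) gives the limit of $\mathcal E(c^B)$. ∎

### A1.5 Proof of Proposition 3

Put $J=\Delta-z\tau=\Delta(1-z/R)$. By Lemma 1 and $0\le s^*-\gamma\tau\le\sigma$,

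$$|F(c)-c-\gamma J(c)|\le K_0:=\frac{|\kappa|}{1-q}+z\sigma+|h(\sigma)|.\tag{8}$$

So every steady state satisfies

$$|c+\gamma J(c)|\le K:=K_0+|c^\bullet|,\tag{9}$$

where $K$ does not depend on $\gamma$.

Take any $c_0$ with $R(c_0)>z$. For $c\ge c_0$, Lemma 2 gives $c+\gamma J(c)\ge c_0+\gamma J(c_0)$. This exceeds $K$ for large $\gamma$, so all steady states are eventually below $c_0$. If $z\le1$, then $c_0$ is arbitrary, and they tend to $-\infty$. The same argument with $J=\Delta$ shows that $c^A\to-\infty$.

If $z>1$, take also any $c_1<\hat c$, and put $\eta=z/R(c_1)-1>0$. For $c\le c_1$ we have $J(c)\le-\eta\Delta(c)$. If such a $c$ is below $-K$, it violates (9). Otherwise

$$c+\gamma J(c)\le c_1-\gamma\eta\Delta(-K),$$

which violates (9) for large $\gamma$. So all steady states are eventually in $(c_1,c_0)$, and they converge to $\hat c$.

Finally, $c^B\ge c^\bullet$ means $F(c^B)\le c^B$. By Lemma A.1 this requires $R(c^B)<z$. Hence $q>q^*$ and $c^B<\hat c$. ∎

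### A1.6 Proof of Proposition 4

*Part 1.* Choose $c_2<\hat c$, so that $J(c_2)<0$. Since $J(c)\to0$ as $c\to-\infty$, there is a $c_1<c_2$ with $J(c_1)>J(c_2)$. By (8), $F(c_1)>F(c_2)$ for all large $\gamma$.

If $c^\bullet\in(F(c_2),F(c_1))$, then (4) has a solution below $c_1$, another between $c_1$ and $c_2$, and another above $c_2$. The preimage of this interval of values is bounded, so it contains only finitely many zeros of the analytic function $F'$. After removing finitely many values of $c^\bullet$, every solution has $F'\ne0$. The smallest and the largest then have $F'>0$. Since $c^\bullet=\mu+h(\sigma)$, this gives a nonempty open set of $\mu$.

*Part 2.* The number $\hat c$ does not depend on $\mu$. As $\mu\to-\infty$, we have $c^\bullet\to-\infty$. We also have $S(\hat c)\to-\infty$, because the slope of $g$ is at least $1-q$. Fix $\mu$ with $c^\bullet<\hat c$ and $S(\hat c)<-M$. The claim follows from Proposition 3 and the continuity of $S$, which does not depend on $\gamma$.

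*Part 3.* With $\kappa=0$ we have $h(s)=zs$. Fix $c<\hat c$. As $\sigma\to0$, $F(c)-c\to\gamma J(c)<0$. Choose $\sigma>0$ with $F(c)<c$, and then choose $\mu$ so that $c^\bullet=F(c)$. ∎

### A1.7 Proof of Proposition 5

Put $k=n^3$ and write

$$f_n(x)=Z_n^{-1}\phi(x)\exp\big(-e^{k(x-n)}-e^{-k(x+n)}\big).$$

The last factor is below one and tends to one pointwise. So $Z_n\le1$, $Z_n\to1$, and $f_n\to\phi$ in $L^1$. The function $\psi=-\ln f_n$ is smooth, even and strictly convex. All exponential moments of $f_n$ are finite, which justifies the differentiations below.

*The steady-state equation.* By symmetry,

$$T(y):=\mathbb E\,\psi'(X_2+y)=y+2A\sinh(ky),\qquad A=k\,\mathbb E\,e^{k(X_2-n)}.$$

The function $T$ is odd and strictly increasing. The objective for $\alpha$ is strictly concave, with first-order condition $\mathbb E[T(\gamma X_1-\alpha)\mid X_1\le c]=0$.

Let $Y_c$ have the law of $c-X_1$ given $X_1\le c$. Setting $\alpha=(1+\gamma)c$ shows that the steady states are the zeros of the continuous function

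$$\Lambda(c)=\mathbb E\,T(-c-\gamma Y_c).$$

For $c'>c$, log-concavity makes $f_n(c'-y)/f_n(c-y)$ increasing in $y$. So $Y_c$ is stochastically increasing in $c$, and $\Lambda$ is strictly decreasing. We have $\Lambda(0)<0$. For $c\le0$ we have $\Lambda(c)\ge\mathbb E\,T(-c-\gamma Y_0)$, which tends to $\infty$ as $c\to-\infty$. Hence $\Lambda$ has a unique zero $c_n$.

*Collapse of search.* Fix $M>0$ and let $\pi_n=\mathbb P(\gamma Y_{-M}\ge2M+1)$. By convergence in total variation, $\pi_n$ tends to its Gaussian counterpart, which is positive. Also,

$$\Lambda(-M)\le T(M)-\pi_nT(M+1).$$

On $[n-1/k,n]$ we have $f_n\ge e^{-2}\phi(n)$ and $e^{k(x-n)}\ge e^{-1}$. Therefore $A\ge e^{-3}\phi(n)$, and $A\sinh(n^3M)\to\infty$. Since $\sinh(k(M+1))\ge e^k\sinh(kM)$, it follows that $T(M+1)/T(M)\to\infty$. Thus $\Lambda(-M)<0$ for large $n$, and so $c_n<-M$.

This proves $c_n\to-\infty$. The steady-state gain is

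$$\mathbb E[-X_1\mathbf 1\{X_1\le c_n\}]\le\phi(c_n)/Z_n\to0,$$

while the optimal gain tends to $\phi(0)>0$. ∎

### A1.8 Proof of Proposition 6

I use the following result.

**Limit-set theorem** (Benaïm, 1999, Sections 4 and 5, in particular Proposition 5.3 and Theorem 5.7). *Let $V$ be a locally Lipschitz vector field on $\mathbb R^d$ with at most linear growth. Suppose a bounded sequence satisfies*

$$\theta_{n+1}=\theta_n+\frac{V(\theta_n)+\xi_{n+1}+\rho_n}{n+1},\tag{10}$$

*where $\sum_n\xi_n/n$ converges and $\rho_n\to0$. Then its set $L$ of limit points is nonempty, compact, and invariant under the flow of $V$ in both time directions. The flow restricted to $L$ has no proper attractor.*

In particular, $L$ has no *trap*. By this I mean a nonempty, relatively open, proper subset $U$ whose closure the flow maps into $U$ at every positive time.

I write the proof for Society B. For Society A, take the supports of $\sigma_1$ and $s$ to be $\{1\}$ and $\{\sigma\}$, and the first four steps apply unchanged.

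#### A1.8.1 Reduction to Two Statistics

Let $\Theta$ be the support of $(\alpha,s)$, and let $I=C(\Theta)$, a compact interval. By (5), every cutoff lies in $I$. Each agent therefore continues with probability bounded away from zero, so almost surely infinitely many continue.

Let $W_1,W_2,\dots$ be the values of $W$ in the uncensored histories, and put

$$\theta_n=\frac1n\sum_{i=1}^n(W_i,W_i^2).$$

The likelihood factors, and the prior density is bounded above and away from zero. So after $n$ uncensored histories and any number of censored ones, the marginal posterior density of $(\alpha,s)$ is within fixed constant factors of the density on $\Theta$ proportional to $e^{n\ell(\alpha,s;\theta_n)}$, where

$$\ell(\alpha,s;a,b)=-\ln s-\frac{b-2a\alpha+\alpha^2}{2s^2}.$$

For every $\theta=(a,b)\in\mathbb R^2$, this function has a unique maximizer $(\hat\alpha,\hat s)$ on $\Theta$. Here $\hat\alpha$ is the feasible value nearest to $a$, and $\hat s^2$ is the feasible value nearest to $b-2a\hat\alpha+\hat\alpha^2$. Define $\Gamma(\theta)=C(\hat\alpha,\hat s)\in I$. The function $\Gamma$ is locally Lipschitz and nondecreasing in $b$.

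Fix a compact set of values of $\theta$ and an $\epsilon>0$. By compactness, there is a $\delta>0$ such that $\ell$ is at least $2\delta$ below its maximum outside the $\epsilon$-ball around the maximizer. By uniform continuity, $\ell$ is within $\delta$ of its maximum on a subset of $\Theta$ whose measure is bounded away from zero. The posterior mass outside the ball is therefore $O(e^{-n\delta})$, uniformly in $\theta$.

The integrand in (5) is Lipschitz in $(\alpha,s)$, and its slope in $x$ is at most $-(1-q)(1+\gamma)<0$. So there are deterministic numbers $\eta_n\downarrow0$ such that, whenever $\theta_n$ is in the compact set, every agent who has seen exactly $n$ uncensored histories uses a cutoff satisfying

$$|C_t-\Gamma(\theta_n)|\le\eta_n.\tag{11}$$

#### A1.8.2 The Differential Equation

Define

$$\Pi(c)=\mathbb E[(W,W^2)\mid X_1\le c],\qquad V(\theta)=\Pi(\Gamma(\theta))-\theta .$$

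Let $\mathcal K$ be the convex hull of $\Pi(I)$, and use its closed unit neighborhood as the compact set in (11).

Let $\mathcal G_n$ be the information at the end of the round with the $n$th uncensored history. Draws are independent across rounds. So, conditional on $\mathcal G_n$, the law of $W_{n+1}$ is a mixture of the laws of $W$ given $X_1\le c$. The mixture is over cutoffs $c$ of agents who have seen exactly $n$ uncensored histories. Put

$$\bar\Pi_n=\mathbb E[(W_{n+1},W_{n+1}^2)\mid\mathcal G_n]\in\mathcal K,$$

$$\xi_{n+1}=(W_{n+1},W_{n+1}^2)-\bar\Pi_n,\qquad\rho_n=\bar\Pi_n-\Pi(\Gamma(\theta_n)).$$

Then (10) holds.

The $\xi_n$ are martingale differences. Their conditional variances are uniformly bounded because $I$ is compact. Hence $\sum\xi_n/n$ converges almost surely. By Kronecker's lemma, $n^{-1}\sum_{i\le n}\xi_i\to0$, so the distance from $\theta_n$ to $\mathcal K$ tends to zero. By (11), $\rho_n=O(\eta_n)$ whenever $\theta_n$ is within distance one of $\mathcal K$.

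The limit-set theorem therefore applies almost surely, with $L\subseteq\mathcal K$.

#### A1.8.3 Excess Variance

Make the invertible affine change of coordinates from $(a,b)$ to $(u,y)$ given by

$$a=\mu+\gamma u,\qquad b=\sigma^2+\mu^2+2\mu\gamma u+\gamma^2y .$$

The point $\Pi(c)$ becomes $(m(c),\,1+c\,m(c))$, the first two moments of a rejected draw. Since $m'>0$, these points form the graph of a smooth function $\Psi$. By (6),

$$\Psi'(m(c))=c+\frac{m(c)}{m'(c)}=c-\frac1{\Delta(c)}.$$

This is increasing in $c$, so $\Psi$ is convex. Consequently $D:=y-\Psi(u)\ge0$ on $\mathcal K$.

In the coordinates $(u,D)$, the equation $\dot\theta=V(\theta)$ reads

$$\dot u=j(u,D):=m(\Gamma(\theta))-u,\qquad \dot D=Q-D,\tag{12}$$

where $Q=\Psi(u+j)-\Psi(u)-\Psi'(u)j$. Work on a compact rectangle $m(I)\times[0,\bar D]$ that contains $\mathcal K$. There is a constant $N$ such that, on this rectangle,

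$$j\text{ is }N\text{-Lipschitz},\qquad j\text{ is nondecreasing in }D,\qquad 0\le Q\le Nj^2.\tag{13}$$

Put $j_0(u)=j(u,0)$. I claim that its zeros are exactly the values $m(c)$ at steady states $c$.

Suppose $j_0(m(c))=0$, that is, $\Gamma(\Pi(c))=c$. At $\Pi(c)$ we have $\hat s\ge\sigma$, so $(1+\gamma)c-\hat\alpha\ge h(\sigma)$. Here $\hat\alpha$ is the feasible value nearest to $\mu+\gamma m(c)$. Since $0<m'<1$, the expression $(1+\gamma)c-\hat\alpha$ is strictly increasing in $c$. It equals $h(\sigma)$ at $c^A$. Hence $c\ge c^A$.

For any $c\ge c^A$, the value $\alpha^*(c)$ lies between $\alpha^*(c^A)$ and $\mu$, and $s^*(c)$ lies between $\sigma$ and $\sqrt{\sigma^2+\gamma^2}$. By regularity of the prior, the best-fitting parameters are then interior to the support. So on $[c^A,\infty)$, the equation $\Gamma(\Pi(c))=c$ is the steady-state equation. Lemma A.1 now proves the claim and shows that $j_0$ has finitely many zeros.

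#### A1.8.4 The Limit Set Is a Point

Along an orbit in $L$, the function $j$ is Lipschitz in time. By (12), (13) and $D\ge0$, at almost every time

$$\frac{dj}{dt}\le N|\dot u|+N(\dot D)^+\le N|j|+N^2j^2 .$$

Since $j$ is bounded, Gronwall's inequality shows that once $j\le0$, it stays nonpositive.

Let $u_0$ be the minimum of $u$ on $L$, and take a point where it is attained. The whole orbit through this point lies in $L$, so $j=0$ at the point. From then on $u$ cannot rise, and it cannot fall below $u_0$. Thus $j$ remains zero and $\dot D=-D$. It follows that $(u_0,0)\in L$ and $j_0(u_0)=0$.

Suppose that $L$ contains a point with $u>u_0$. The function $j_0$ has a constant strict sign on some interval $(u_0,u_0+\epsilon)$. There are two cases.

*Case 1: $j_0>0$ there.* Choose $u_1$ in this interval and below the maximum of $u$ on $L$. At every point of $L$ with $u=u_1$, we have $\dot u\ge j_0(u_1)>0$. So $L\cap\{u>u_1\}$ is a trap.

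*Case 2: $j_0<0$ there.* Put $\Omega=u-u_0+(N+2)D$. On $L$, this function is nonnegative and vanishes only at $(u_0,0)$. By (13), $j_0\le j\le j_0+ND$, so

$$\dot\Omega=j+(N+2)(Q-D)\le j_0-2D+2N(N+2)\big(j_0^2+N^2D^2\big).$$

For small $\delta>0$, the right side is at most $j_0/2-D<0$ on $L\cap\{0<\Omega\le\delta\}$. So $L\cap\{\Omega<\delta\}$ is a trap when $\delta$ is small enough.

Both cases contradict the limit-set theorem. Hence $u=u_0$ throughout $L$. Then $j=0$ and $\dot D=-D$ on $L$. Backward orbits in $L$ are bounded, which forces $D=0$.

Therefore $\theta_n\to\Pi(c)$ for a steady state $c$. By Section A1.8.1, $C_t\to c$, and the posterior of $(\alpha,s)$ concentrates at the best-fitting values. The same concentration argument applies to $(\mu_1,\sigma_1)$. First draws are always observed, so their sample moments converge to the true moments, and this posterior concentrates at $(0,1)$.

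#### A1.8.5 Stable Steady States Have Positive Probability

Let $c$ be a stable steady state and put $\theta^*=\Pi(c)$. The support constraints do not bind near $\theta^*$, so $V$ is smooth there. For $x$ near $c$,

$$\Gamma(\Pi(x))=x-\frac{F(x)-c^\bullet}{1+\gamma}.$$

The Jacobian of $V$ at $\theta^*$ is $\Pi'(c)\nabla\Gamma(\theta^*)^\top-\mathrm{Id}$. Its eigenvalues are $-1$ and $-F'(c)/(1+\gamma)$, which are both negative. A quadratic Lyapunov function thus gives an inner-product norm and constants $\beta,\varrho>0$ such that

$$\|x+\delta V(\theta^*+x)\|\le(1-\beta\delta)\|x\|$$

for $\|x\|\le\varrho$ and all small $\delta>0$. Shrink $\varrho$ so that the closed ball of radius $2\varrho$ around $\theta^*$ lies within distance one of $\mathcal K$ and contains no other rest point.

Fix a large $n$. Conditional on the past, each $W_i$ has an everywhere positive density, because it includes an independent Gaussian second draw. The point $\theta^*$ has positive implied variance, so it is the pair of sample moments of some vector in $\mathbb R^n$. The event $\|\theta_n-\theta^*\|<\varrho$ therefore has positive probability.

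For $k\ge n$, put $\zeta_k=\sum_{i=n+1}^k\xi_i/i$ and $x_k=\theta_k-\theta^*-\zeta_k$. Given $\epsilon\in(0,\varrho]$, Doob's inequality yields

$$\mathbb P\Big(\sup_{k\ge n}\|\zeta_k\|\le\epsilon\ \Big|\ \mathcal G_n\Big)\ge1-O\big(1/(n\epsilon^2)\big).$$

On this event, as long as $\|x_k\|\le\varrho$, equations (10) and (11) give

$$\|x_{k+1}\|\le\Big(1-\frac\beta{k+1}\Big)\|x_k\|+\frac{N'(\epsilon+\eta_n)}{k+1}$$

for a constant $N'$ that does not depend on $n$ or $\epsilon$.

Choose $\epsilon$ small and then $n$ large, so that $N'(\epsilon+\eta_n)\le\beta\varrho$ and the conditional probability above exceeds $1/2$. By induction, with positive probability $\|x_k\|\le\varrho$ for all $k\ge n$. On that event $\theta_k$ stays within $2\varrho$ of $\theta^*$. It converges almost surely to a rest point by Section A1.8.4, so its limit is $\theta^*$. ∎
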